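# Implicit Bias of Mini-batch Steepest Descent on Separable Data: Only Ellipsoids and Polytopes Survive

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized SGD, Signum and Muon are steepest descent methods for three different norms, and with full batches each maximizes the margin in its own norm. With mini-batches, the known guarantees for non-Euclidean norms lose an amount of margin that vanishes only as the momentum parameter $\beta$ tends to $1$. We determine when this loss is real, for linear classification in dimension at least three. If the unit ball is a polytope, as for Signum, and batches are drawn without replacement, then on every separable dataset every fixed $\beta$ above a data-dependent threshold attains the maximum margin *exactly*. If the ball is an ellipsoid, every $\beta\in(0,1)$ does so, with or without replacement. We prove converses to both statements. With replacement, every non-Euclidean norm has a dataset on which the maximum margin is missed for *all* $\beta<1$. Without replacement, the same holds for every norm that is neither Euclidean nor polyhedral, under a regularity condition satisfied by all semialgebraic, $\ell_p$ and Schatten norms. In particular, the $\ell_p$ bias survives shuffling exactly when $p\in\{1,2,\infty\}$, and the spectral bias of Muon does not survive.

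## 1 Introduction

When many classifiers fit the training data, the optimizer decides which one is learned. This *implicit bias* is best understood for linear classification on separable data. There, gradient descent finds the $\ell_2$-max-margin direction (Soudry et al., 2018). Steepest descent in another norm maximizes the margin in that norm (Gunasekar et al., 2018; Fan et al., 2025), and full-batch Adam maximizes the $\ell_\infty$-margin (Zhang et al., 2024).

Mini-batching leaves the bias of gradient descent unchanged (Nacson et al., 2019). Baek et al. (2025) discovered that it changes the bias of Adam. They contrasted Adam with Signum (Bernstein et al., 2018): for every $\delta>0$, incremental Signum comes within $\delta$ of the maximum $\ell_\infty$-margin once its momentum parameter $\beta$ is close enough to $1$. Li et al. (2026) proved guarantees of the same form for all entry-wise and Schatten norms, which covers Muon (Jordan et al., 2024).

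These guarantees treat all norms alike, and at any fixed $\beta$ they leave a gap. They do not say whether mini-batching preserves the limiting classifier or only moves it a little.

> *For which norms does the max-margin bias survive mini-batching exactly?*

The answer depends on the shape of the unit ball and on how batches are drawn. In the table, $d\ge3$, and "fails" means that a single dataset defeats every $\beta\in[0,1)$ and every initialization.

| Unit ball | Example | Without replacement | With replacement |
|---|---|---|---|
| Ellipsoid | Normalized SGD with momentum | exact for all $\beta\in(0,1)$ | exact for all $\beta\in(0,1)$ |
| Polytope | Signum | exact above a threshold on $\beta$ | fails |
| Any other | Muon; $\ell_p$ with $p\ne1,2,\infty$ | fails (regular norms) | fails |

Our contributions are the following.

- We show that Euclidean geometry tolerates the reweighting of samples caused by momentum, under both sampling schemes (Section 3).
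- For polyhedral norms and sampling without replacement, we prove exact margin maximization at fixed momentum. This holds for every separable dataset and every ordering of the data, at rate $O(1/\sum_{s<t}\eta_s)$. As a corollary, entry-wise clipping restores the exact $\ell_\infty$ bias of per-sample Adam (Section 4).
- We prove the converses using two distinct data points. The counterexamples come from bends in the shadow boundaries of the unit ball (Section 5).

## 2 What Does Momentum Make of Mini-batch Gradients?

**Notation.** Let $[N]=\{0,\dots,N-1\}$. Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $K$. The dual norm and the set of steepest directions are
$$h(y)=\max_{u\in K}\langle y,u\rangle,\qquad J(y)=\operatorname*{arg\,max}_{u\in K}\langle y,u\rangle .$$
A *plane* is a two-dimensional linear subspace. Given step sizes $\eta_t$, put $\tau_t=\sum_{s<t}\eta_s$. For a set $S$ of times, put $\tau_t(S)=\sum_{s<t,\,s\in S}\eta_s$.

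**Problem Settings.** The data are $x_i\in\mathbb R^d$, $i\in[N]$, with the labels absorbed. The objective is $\frac1N\sum_i\ell(\langle x_i,w\rangle)$, where $\ell(z)=e^{-z}$ or $\ell(z)=\log(1+e^{-z})$. Define
$$\operatorname{mar}(w)=\min_i\frac{\langle x_i,w\rangle}{\|w\|},\qquad \gamma=\max_{w\in K}\min_i\langle x_i,w\rangle,\qquad D=\max_i h(x_i).$$
By the minimax theorem, $\gamma$ is the minimum of $h$ over the convex hull of the data. We also write
$$r_i(w)=|\ell'(\langle x_i,w\rangle)|,\qquad R(w)=\sum_i r_i(w),\qquad g(w)=\frac1{R(w)}\sum_i r_i(w)x_i .$$
Thus $g(w)$ is the negative full gradient, rescaled to lie in that convex hull.

**Assumption 2.1 (Separable data).** $\gamma>0$.

**Assumption 2.2 (Learning rates).** The $\eta_t$ are positive and nonincreasing, $\eta_t\to0$, and $\tau_t\to\infty$.

Both assumptions are in force throughout.

**Algorithms.** Starting from any $w_0$ and from $m_{-1}=0$, *momentum steepest descent* performs
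$$m_t=\beta m_{t-1}+\frac{1-\beta}{b}\sum_{i\in\mathcal B_t}r_i(w_t)x_i,\qquad u_t\in J(m_t),\qquad w_{t+1}=w_t+\eta_tu_t. \tag{1}$$
Here $\beta\in[0,1)$, the batch $\mathcal B_t\subset[N]$ has size $b$, and ties in $J$ are broken arbitrarily. The $\ell_\infty$-norm gives Signum. The spectral norm, with matrix-valued $w$ and $x_i$, gives Muon with exact orthogonalization.

We assume that $M=N/b$ is an integer with $M\ge2$, and consider two kinds of sampling.

- *Without replacement:* for each $j\geq 0$, the batches $\mathcal B_{jM},\dots,\mathcal B_{jM+M-1}$ partition $[N]$. The partitions are arbitrary, so cyclic order and random reshuffling are included.
- *With replacement:* the batches are independent, uniformly random $b$-subsets of $[N]$. Statements about this scheme hold almost surely.

**Definition 2.3.** Fix $N$ and $b$. A norm *survives* a sampling scheme if every separable dataset has a $\beta_0<1$ such that $\operatorname{mar}(w_t)\to\gamma$ for all $\beta\in(\beta_0,1)$, all initializations and all tie-breaking rules.

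Unrolling (1) gives $m_t=\sum_i\lambda_{t,i}x_i$. We compare these coefficients with weights $q_{t,i}$ that depend only on the batches:
$$\lambda_{t,i}=\frac{1-\beta}{b}\sum_{s\le t}\beta^{t-s}\mathbf 1[i\in\mathcal B_s]\,r_i(w_s),\qquad q_{t,i}=M(1-\beta)\sum_{s\le t}\beta^{t-s}\mathbf 1[i\in\mathcal B_s].$$
Note that $0\le q_{t,i}\le M$ and $\sum_iq_{t,i}\le N$. The next statement is a variant of the momentum approximations of Zhang et al. (2024) and Baek et al. (2025). Its proof, in Appendix A, uses nothing about $u_t$ except $u_t\in K$.

**Proposition 2.4.** *As $t\to\infty$, $N\lambda_{t,i}=(q_{t,i}+o(1))\,r_i(w_t)$. Consequently, $y_t=Nm_t/R(w_t)$ satisfies*
$$h\big(y_t-g(w_t)\big)\le D\max_i|q_{t,i}-1|+o(1). \tag{2}$$
*Without replacement, $|q_{t,i}-1|\le 2M(1-\beta)+\beta^{t+1}$.*

**A perturbation that does not decay.** Mini-batch momentum therefore acts as a full gradient with sample weights $q_{t,i}$. These weights keep fluctuating however small the step size becomes. The question is which geometries can absorb the fluctuation.

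## 3 Warmup: Ellipsoids

**Theorem 3.1.** *Let $K$ be an ellipsoid and $\beta\in(0,1)$. Under either sampling scheme, $w_t/\|w_t\|$ converges to the max-margin solution.*

In Euclidean coordinates, every step is a nonnegative combination of data points. Reweighting changes the coefficients, but they still concentrate on points of small margin. The same mechanism underlies the result of Baek et al. (2025, Theorem 3.3) on Scaled Rademacher data. Appendix B gives a short proof in the style of the perceptron bound (Novikoff, 1962).

## 4 Polytopes: Signum Is Exact at Fixed Momentum

For a polytope, the step is a discontinuous function of the momentum, and the Euclidean argument is unavailable. The bias is nevertheless preserved.

**Theorem 4.1.** *Let $K$ be a polytope. There is $\kappa>0$, depending only on $K$ and on the set of distinct data points, such that the following hold.*

*(a) Without replacement, if $2DM(1-\beta)<\kappa$, then*
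$$\gamma-\operatorname{mar}(w_t)=O(1/\tau_t).$$

*(b) With replacement, let $\varrho=2N\exp\!\big(-\frac{\kappa^2}{12D^2M(1-\beta)}\big)$. If $\varrho<\gamma/(4ND)$, then $\liminf_t\operatorname{mar}(w_t)\ge\gamma-4D\varrho$.*

Part (a) removes the tolerance $\delta$ from Theorem 5.1 of Baek et al. (2025). It does not assume that the primal or dual solution is unique. When the max-margin solution is unique, the normalized iterates converge to it. For $\eta_t=(t+2)^{-a}$ with $a\in(0,1)$, the rate is $O(t^{-(1-a)})$. The implied constant depends on the data, the schedule and the run.

Both parts follow from a deterministic statement about inexact steepest descent.

**Proposition 4.2.** *Let $K$ be a polytope. There is $\kappa\in(0,\gamma/8]$, depending only on $K$ and on the set of distinct data points, with the following property.*

*Let $w_{t+1}=w_t+\eta_tu_t$ with $u_t\in K$. Call step $t$* accurate *if $u_t\in J(y)$ for some $y$ with $h(y-g(w_t))\le\kappa$, and let $Z$ be the set of all other steps. If $\limsup_t\tau_t(Z)/\tau_t<\gamma/(4ND)$, then*
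$$\min_i\langle x_i,w_t\rangle\ \ge\ \gamma\tau_t-4D\,\tau_t(Z)-O(1).$$

**Proof idea.** Call a vertex *bad* if it is suboptimal against some solution of the dual margin problem. There are finitely many vertices, so one dual solution certifies that each unit of time spent on bad vertices costs at least some $\sigma>0$ in margin. We construct a potential showing that accurate steps lose margin *only* on bad vertices, and at a rate of at most $\sigma/2$. When all steps are accurate, these two bounds force the total time on bad vertices to be finite. The details are in Appendix C.

Proposition 4.2 also applies to Adam with the entry-wise clipping used by Liu et al. (2024). Let $v_t$ be Adam's moving average of squared batch gradients, with parameter $\beta_2\in(0,1)$ and $v_{-1}=0$.

**Corollary 4.3 (Clipped Adam).** *Take the $\ell_\infty$-norm and $\rho>0$. In (1), replace $u_t$ by $m_t/(\rho\sqrt{v_t})$ clipped entry-wise to $[-1,1]$, with $0/0=0$. Without replacement, if $DM\big(2(1-\beta)+\rho d\big)<\kappa$, then $\gamma-\operatorname{mar}(w_t)=O(1/\tau_t)$.*

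## 5 No Other Regular Norm Survives

A *vertex* of $K$ is a point $v$ for which $\{y:v\in J(y)\}$ has nonempty interior. Let $\mathcal V$ be the set of vertices.

**Definition 5.1.** The norm is *regular* if $\mathcal V$ is finite and, for almost every $y$, either $J(y)\subseteq\mathcal V$, or $h$ is $C^2$ near $y$ with $\nabla^2h(y)\ne0$.

Regularity holds whenever $h$ is real-analytic on finitely many connected open sets whose union has full measure. Indeed, on each such set the Hessian either vanishes identically, which accounts for one vertex, or is nonzero almost everywhere. This covers all semialgebraic norms, all $\ell_p$-norms and all Schatten norms.

**Theorem 5.2 (Classification).** *Let $d\ge3$, and fix any $N$ and $b$ as in Section 2.*

*(a) A norm survives sampling with replacement if and only if $K$ is an ellipsoid.*

*(b) A regular norm survives a given scheme without replacement if and only if $K$ is an ellipsoid or a polytope.*

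*In each negative case, there is one dataset with two distinct points on which $\limsup_t\operatorname{mar}(w_t)<\gamma$ for every $\beta\in[0,1)$, initialization, tie-breaking rule and schedule satisfying Assumption 2.2. In (b), the same dataset works for every ordering.*

The counterexamples have the following form. For a pair $x_0,x_1$, write $x_\theta=(1-\theta)x_0+\theta x_1$.

**Definition 5.3.** A separable pair $(x_0,x_1)$ is a *witness* if:

- (W1) its max-margin solution $w^*\in K$ is unique;
- (W2) $I=\{\theta\in[0,1]:w^*\in J(x_\theta)\}$ is a nonempty compact interval inside $(0,1)$;
- (W3) some $\psi\in\mathbb R^d$ satisfies $\langle\psi,w^*\rangle=0$, and $\langle\psi,u\rangle>0$ for every other $u\in\bigcup_{\theta\in[0,1]}J(x_\theta)$.

The *width* $W$ of the witness is the length of the image of $I$ under the logit map $\theta\mapsto\log\frac{\theta}{1-\theta}$.

By (W3), no later step can cancel a step that differs from $w^*$. Reaching the maximum margin thus requires the momentum to stay near $I$ almost all of the time, and mini-batching pushes it away.

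**Proposition 5.4.** *Let $(x_0,x_1)$ be a witness of width $W$. Train on one copy of $x_1$ and $N-1$ copies of $x_0$. Then $\limsup_t\operatorname{mar}(w_t)\le\gamma-\delta$ in each of the following cases, where $\delta>0$ depends only on the norm, the witness, $M$ and $\beta$:*

*(a) with replacement, for every $\beta\in[0,1)$;*

*(b) without replacement, whenever $M(1-\beta)>6W$.*

*If $K$ is a polytope, then in (a) one may take $\delta=c\exp\!\big(-\frac{C}{M(1-\beta)}\big)$, with $c,C>0$ depending only on $K$ and the witness.*

**Proposition 5.5.** *Let $d\ge3$ and suppose that $K$ is not an ellipsoid.*

*(a) A witness exists.*

*(b) If the norm is regular and $K$ is not a polytope, a witness of width zero exists.*

Theorem 5.2 follows: sufficiency is Theorems 3.1 and 4.1(a), and necessity is Propositions 5.4 and 5.5. These propositions, proved in Appendix D, also show that Theorem 4.1 has the right scales. On a witness for a polytope, exactness without replacement holds when $M(1-\beta)$ is below one constant and fails when it is above another. With replacement, the gap is $\exp(-\Theta(1/(1-\beta)))$ as $\beta\to1$, for fixed $N$ and $b$.

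**Example 5.6 (Signum).** Let $x_0=(1,3,-1)$ and $x_1=(1,-1,3)$. Then $w^*=(1,1,1)$ and $I=[\frac14,\frac34]$. Every step has first coordinate $1$, so $\psi=(2,-1,-1)$ satisfies (W3). On these two points, shuffled Signum converges in direction to $w^*$ for all $\beta$ near $1$. Signum with replacement does so for no $\beta$.

**Example 5.7 (Muon).** With $s=2\theta-1$, let
$$x_0=\begin{pmatrix}2&-1\\1&-1\end{pmatrix},\qquad x_1=\begin{pmatrix}0&1\\-1&1\end{pmatrix},\qquad x_\theta=\begin{pmatrix}1-s&s\\-s&s\end{pmatrix}.$$
Here $\det x_\theta=s$. For the spectral norm, $J(x_\theta)$ consists of

- $\operatorname{diag}(1,-1)$, if $s<0$;
- all $\operatorname{diag}(1,z)$ with $|z|\le1$, if $s=0$;
- $(1+4s^2)^{-1/2}\begin{pmatrix}1&2s\\-2s&1\end{pmatrix}$, if $s>0$.

The identity has margin $1=h(x_{1/2})$. Any optimum lies in $J(x_{1/2})$, and $\langle x_1,\operatorname{diag}(1,z)\rangle=z$, so the identity is the only optimum. We have $I=\{\frac12\}$, and $\langle\psi,u\rangle=u_{11}-u_{22}+u_{12}$ satisfies (W3). Hence per-sample Muon misses the maximum margin for every $\beta$ and every order.

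## 6 Related Work

**Implicit Bias under Mini-batching.** The $\ell_2$ bias of unnormalized SGD is known without momentum (Nacson et al., 2019) and with momentum (Wang et al., 2022). The closest results to ours are the margin gap bounds of order $(1-\beta)M^2$ for cyclic Signum (Baek et al., 2025) and of order $(1-\beta)M^3$ for reshuffled steepest descent (Li et al., 2026). Li et al. recover the exact margin by adding variance reduction, and they give counterexamples without momentum. Kim et al. (2026) use near-max-margin guarantees under reshuffling to compare the generalization of optimizers. Wu et al. (2026) show that Muon can also lose its spectral bias through inexact orthogonalization, a mechanism different from ours.

**Polyhedral Exactness and Convex Geometry.** Small perturbations can preserve the solutions of a linear program (Mangasarian and Meyer, 1979), and subgradient methods tolerate small persistent errors at sharp minima (Nedić and Bertsekas, 2010). Proposition 4.2 is in this spirit. Its proof uses the entropic dual and the smoothed margin familiar from Ji and Telgarsky (2021). Characterizing ellipsoids by planar shadow boundaries goes back to Blaschke. We use the version of Kakutani (1939), together with the theorem that almost all shadow boundaries are sharp (Ewald et al., 1970; Zalgaller, 1972).

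## 7 Discussion and Future Work

The Euclidean and $\ell_\infty$ biases both survive shuffling, for different reasons. Euclidean geometry tolerates any bounded reweighting of the samples. Polyhedral geometry tolerates only small reweightings. Shuffling with high momentum keeps the reweighting uniformly small, whereas independent sampling makes it large a positive fraction of the time.

**Limitations.** The constant $\kappa$ comes partly from compactness, and we do not estimate it for random data. The counterexamples are specially chosen, so they do not show how large the gap is on typical datasets. Irregular norms remain unclassified under sampling without replacement. We treat binary linear classification only. In particular, the statement about Muon concerns matrix-valued inputs, and we do not prove a multiclass counterpart.

## References

- B. Baek, M. Song, C. Yun. Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. arXiv:2510.26303, 2025.
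- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- G. Ewald, D. G. Larman, C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika 17, 1970.
- C. Fan, M. Schmidt, C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. arXiv:2502.04664, 2025.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.
- Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. ALT, 2021.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- S. Kakutani. Some characterizations of Euclidean space. Japanese Journal of Mathematics 16, 1939.
- J. Kim, D. Song, C. Yun. From geometry to generalization: Why row normalization can beat Adam and Muon. arXiv:2610.11309, 2026.
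- J. Li, X. Tang, D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.
- H. Liu, Z. Li, D. Hall, P. Liang, T. Ma. Sophia: A scalable stochastic second-order optimizer for language model pre-training. ICLR, 2024.
- O. L. Mangasarian, R. R. Meyer. Nonlinear perturbation of linear programs. SIAM Journal on Control and Optimization 17, 1979.
- M. S. Nacson, N. Srebro, D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. AISTATS, 2019.
- A. Nedić, D. P. Bertsekas. The effect of deterministic noise in subgradient methods. Mathematical Programming 125, 2010.
- A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR 19, 2018.
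- B. Wang et al. Does momentum change the implicit regularization on separable data? NeurIPS, 2022.
- Y. Wu, M. Mansouri, Z. Zhu. From spectral to Frobenius: When Muon loses its spectral implicit bias. arXiv:2610.20112, 2026.
- V. A. Zalgaller. $k$-dimensional directions singular for a convex body $F$ in $\mathbb R^n$. Zapiski Nauchnykh Seminarov LOMI 27, 1972.
- C. Zhang, D. Zou, Y. Cao. The implicit bias of Adam on separable data. NeurIPS, 2024.

# Appendix

Auxiliary facts and the cited geometric theorems are collected in Appendix E.

## A Missing Proofs in Section 2

**Proof of Proposition 2.4.** For both losses, $\log|\ell'|$ is $1$-Lipschitz. Since $\|w_t-w_s\|\le\tau_t-\tau_s$,
$$\left|\frac{r_i(w_s)}{r_i(w_t)}-1\right|\le e^{D(\tau_t-\tau_s)}-1\qquad(s\le t). \tag{3}$$
By Lemma E.1,
$$\left|\frac{N\lambda_{t,i}}{r_i(w_t)}-q_{t,i}\right|\le M(1-\beta)\sum_{k=0}^t\beta^k\big(e^{D(\tau_t-\tau_{t-k})}-1\big)\to0.$$
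It follows that $y_t-g(w_t)=\sum_i(q_{t,i}-1+o(1))\frac{r_i(w_t)}{R(w_t)}x_i$, which gives (2).

Without replacement, let $S_t=\sum_{s\le t}(M\mathbf 1[i\in\mathcal B_s]-1)$. This sum vanishes at the end of each epoch, and $|S_t|\le M$. Summation by parts gives
$$q_{t,i}-(1-\beta^{t+1})=(1-\beta)\Big(S_t-(1-\beta)\sum_{s<t}\beta^{t-1-s}S_s\Big).$$
The right side has absolute value at most $2M(1-\beta)$. ∎

## B Missing Proofs in Section 3

**Proof of Theorem 3.1.** After a linear change of variables, the norm is $\ell_2$. Let $w^*$ be the unit max-margin solution. The vector $\bar m_t=m_t/\sum_i\lambda_{t,i}$ lies in the convex hull of the data, so $\gamma\le\|\bar m_t\|\le D$. Put $\tilde\eta_t=\eta_t/\|\bar m_t\|$ and $\tilde\tau_t=\sum_{s<t}\tilde\eta_s\ge\tau_t/D$. Then $w_{t+1}=w_t+\tilde\eta_t\bar m_t$, and hence
$$\langle w_t,w^*\rangle\ge\gamma\tilde\tau_t-\|w_0\|. \tag{4}$$
In particular, $\|w_t\|\to\infty$. With $\hat w_t=w_t/\|w_t\|$, concavity of the square root gives
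$$\|w_{t+1}\|\le\|w_t\|+\tilde\eta_t\langle\bar m_t,\hat w_t\rangle+\frac{\eta_t^2}{2\|w_t\|}. \tag{5}$$

Fix $\epsilon>0$. Call $t$ *fresh* if every index occurs in one of the last $k$ batches. We can choose $k$ so that the other times have upper density at most $\epsilon$. Without replacement, take $k=2M$. With replacement, their density is at most $N(1-1/M)^k$ by the ergodic theorem.

At a fresh time, $q_{t,j}\ge(1-\beta)\beta^k$ for all $j$. Some index $j$ has $\langle x_j,\hat w_t\rangle\le\gamma$, and so $r_j(w_t)\ge\frac12e^{-\gamma\|w_t\|}$. Any index $i$ with $\langle x_i,\hat w_t\rangle\ge\gamma+\epsilon$ has $r_i(w_t)\le e^{-(\gamma+\epsilon)\|w_t\|}$. Proposition 2.4 then gives $\lambda_{t,i}/\lambda_{t,j}=O(e^{-\epsilon\|w_t\|})$. Thus $\langle\bar m_t,\hat w_t\rangle\le\gamma+2\epsilon$ at all large fresh times.

At the other times, $\tilde\eta_t\langle\bar m_t,\hat w_t\rangle\le\eta_tD/\gamma$. Summing (5) and applying Lemma E.2 yields
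$$\limsup_t\|w_t\|/\tilde\tau_t\le\gamma+2\epsilon+\epsilon D^2/\gamma.$$
Let $\epsilon\to0$. Together with (4), this gives $\langle\hat w_t,w^*\rangle\to1$. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Proposition 4.2

We use the elementary implication
$$v\in J(y),\quad h(y-y')\le\epsilon\quad\Longrightarrow\quad\langle y',v\rangle\ge h(y)-\epsilon\ge h(y')-2\epsilon. \tag{6}$$

**Step 1: the constants.** Let $z_1,\dots,z_n$ be the distinct data points, and let $\Delta$ be the probability simplex in $\mathbb R^n$. For $c\in\Delta$, write $z(c)=\sum_jc_jz_j$. The set of dual solutions
$$\mathcal C=\{c\in\Delta:h(z(c))=\gamma\}$$
is nonempty, compact and convex. Every $c\in\mathcal C$ and $u\in K$ satisfy $\langle z(c),u\rangle\le\gamma$.

Call a vertex $v$ *good* if $\langle z(c),v\rangle=\gamma$ for all $c\in\mathcal C$, and *bad* otherwise. Bad vertices exist because $K=-K$. For each bad vertex, choose a point of $\mathcal C$ at which the inequality is strict, and average these points. This gives $c^*\in\mathcal C$ and $\sigma>0$ with
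$$\langle z(c^*),v\rangle\le\gamma-\sigma\quad\text{for every bad vertex }v. \tag{7}$$

Define
$$\mathcal E(c)=\min_{c'\in\mathcal C}\mathrm{KL}(c'\|c),\qquad e_0=\frac{\sigma^2}{32D^2},\qquad \epsilon_0=\inf\{h(z(c))-\gamma:\ c\in\Delta,\ \mathcal E(c)\ge e_0\},$$
with $\inf\emptyset=\infty$. We claim that $\epsilon_0>0$. Otherwise, a sequence $c^k$ with $\mathcal E(c^k)\ge e_0$ converges to some $c\in\mathcal C$. But then $\mathcal E(c^k)\le\mathrm{KL}(c\|c^k)\to0$, a contradiction. Set
$$\kappa=\min\{\gamma/8,\ \epsilon_0/4,\ \sigma/16\}.$$
This constant does not involve the multiplicities of the data points.

**Step 2: all margins diverge.** Let $\Phi(w)=\ell^{-1}\big(\sum_i\ell(\langle x_i,w\rangle)\big)$, which is at most $\min_i\langle x_i,w\rangle$. We have $|\ell'|=\varphi\circ\ell$, where $\varphi(s)=s$ or $\varphi(s)=1-e^{-s}$. Therefore
$$\nabla\Phi(w)=\omega(w)g(w),\qquad \omega(w)=\frac{\sum_i\varphi(\ell(\langle x_i,w\rangle))}{\varphi\big(\sum_i\ell(\langle x_i,w\rangle)\big)}\in[1,N].$$
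The bounds on $\omega$ hold because $\varphi$ is subadditive and increasing.

Since $\log|\ell'|$ is Lipschitz and $\eta_t\to0$, we have $g(w')=g(w_t)+o(1)$ uniformly for $w'\in[w_t,w_{t+1}]$. At large accurate steps, (6) thus gives $\langle g(w'),u_t\rangle\ge\gamma-4\kappa\ge\gamma/2$. Such a step raises $\Phi$ by at least $\eta_t\gamma/2$. No step lowers it by more than $ND\eta_t$. Hence
$$\Phi(w_t)\ge\tfrac\gamma2\tau_t-2ND\,\tau_t(Z)-O(1)\to\infty .$$

**Step 3: the potential.** Let $\nu_j>0$ be the fraction of the data equal to $z_j$. Define
$$f(w)=\log\sum_j\nu_je^{-\langle z_j,w\rangle},\qquad c_j(w)=\nu_je^{-\langle z_j,w\rangle-f(w)}.$$
The function $f$ is convex, with $\nabla f(w)=-z(c(w))$. For every $c'\in\Delta$, direct substitution gives
$$-\langle z(c'),w\rangle-\mathrm{KL}(c'\|\nu)=f(w)-\mathrm{KL}(c'\|c(w)).$$
Maximizing over $c'\in\mathcal C$ defines
$$\bar f(w)=\max_{c'\in\mathcal C}\big\{-\langle z(c'),w\rangle-\mathrm{KL}(c'\|\nu)\big\}=f(w)-\mathcal E(c(w)).$$
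Our potential is
$$V(w)=\max\{\bar f(w),\,f(w)-e_0\},\qquad Y_t=V(w_t)+\gamma\tau_t .$$

By Step 2, $r_i(w_t)=(1+o(1))e^{-\langle x_i,w_t\rangle}$. Since also $\eta_t\to0$, we get $g(w_t)-z(c(w_{t+1}))\to0$.

At an accurate step, write $u_t$ as a convex combination of vertices of the face $J(y)$ from the definition of accuracy. For large $t$, (6) shows that each of these vertices satisfies
$$\langle z(c),v\rangle\ge h(z(c))-4\kappa,\qquad\text{where } c=c(w_{t+1}). \tag{8}$$
Let $\alpha_t$ be the total weight of the bad vertices in this combination. Put $\alpha_t=0$ for $t\in Z$, and let $A_t=\sum_{s<t}\eta_s\alpha_s$.

**Step 4: an upper bound on $Y_t$.** Consider a large accurate step, and let $c=c(w_{t+1})$.

*Case $\mathcal E(c)\ge e_0$.* Here $V(w_{t+1})=f(w_{t+1})-e_0$. Convexity of $f$ and (8) give
$$V(w_t)\ge f(w_t)-e_0\ge V(w_{t+1})+\eta_t\langle z(c),u_t\rangle\ge V(w_{t+1})+\eta_t(\gamma+\epsilon_0-4\kappa).$$
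Thus $Y_{t+1}\le Y_t$.

*Case $\mathcal E(c)<e_0$.* Here $V(w_{t+1})=\bar f(w_{t+1})$. Let $c'\in\mathcal C$ attain the maximum in $\bar f(w_{t+1})$, so that $\mathrm{KL}(c'\|c)<e_0$. Using the same $c'$ at $w_t$ gives
$$V(w_t)\ge\bar f(w_t)\ge V(w_{t+1})+\eta_t\langle z(c'),u_t\rangle .$$
Good vertices satisfy $\langle z(c'),v\rangle=\gamma$ exactly. Pinsker's inequality gives $\|c'-c\|_1\le\sqrt{2e_0}=\sigma/(4D)$. By (8), the bad vertices occurring in $u_t$ therefore satisfy
$$\langle z(c'),v\rangle\ge\gamma-4\kappa-\sigma/4\ge\gamma-\sigma/2.$$
Thus $Y_{t+1}\le Y_t+\frac\sigma2\eta_t\alpha_t$.

Finally, $V$ is $D$-Lipschitz and $\gamma\le D$, so every step satisfies $Y_{t+1}\le Y_t+2D\eta_t$. We use this bound on $Z$ and on the finitely many early steps. Summing,
$$Y_t\le\tfrac\sigma2A_t+2D\,\tau_t(Z)+O(1). \tag{9}$$

**Step 5: a lower bound on $Y_t$.** By (7), every step has $\langle z(c^*),u_t\rangle\le\gamma-\sigma\alpha_t$. Using $c^*$ in the definition of $\bar f$ gives
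$$Y_t\ge\gamma\tau_t-\langle z(c^*),w_t\rangle-\mathrm{KL}(c^*\|\nu)\ge\sigma A_t-O(1).$$
Substituting into (9) gives $Y_t\le\frac12Y_t+2D\tau_t(Z)+O(1)$, that is, $Y_t\le4D\tau_t(Z)+O(1)$. For every $j$,
$$-\langle z_j,w_t\rangle\le f(w_t)-\log\nu_j\le Y_t-\gamma\tau_t+e_0-\log\nu_j,$$
which proves the proposition. ∎

### C.2 Proof of Theorem 4.1

Note that $J(m_t)=J(y_t)$ and $\|w_t\|\le\|w_0\|+\tau_t$.

(a) By Proposition 2.4, all but finitely many steps are accurate. Proposition 4.2 gives $\min_i\langle x_i,w_t\rangle\ge\gamma\tau_t-O(1)$. Divide by $\|w_t\|$.

(b) Extend the independent batches to negative times, and define $\tilde q_{t,i}$ like $q_{t,i}$ but using the whole past. Then $|\tilde q_{t,i}-q_{t,i}|\le M\beta^{t+1}$. The variable $\tilde q_{t,i}$ has mean $1$ and is a sum of independent terms in $[0,M(1-\beta)]$. The multiplicative Chernoff bound and a union bound give
$$\Pr\Big(\max_i|\tilde q_{t,i}-1|>\frac{\kappa}{2D}\Big)\le\varrho .$$
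By (2) and the ergodic theorem, $Z$ has upper density at most $\varrho$. Lemma E.2 and Proposition 4.2 finish the proof. ∎

### C.3 Proof of Corollary 4.3

Each entry of the batch gradient at time $s$ has absolute value at most $DR(w_s)/b$. By (3) and Lemma E.1, $\sqrt{v_t[k]}\le(1+o(1))DR(w_t)/b$.

If $|u_t[k]|=1$, then $u_t[k]=\operatorname{sign}y_t[k]$. If $|u_t[k]|<1$, then $|m_t[k]|\le\rho\sqrt{v_t[k]}$, so $|y_t[k]|\le(1+o(1))\rho MD$. Obtain $y$ from $y_t$ by setting the entries of the second kind to zero. Then $u_t\in J(y)$, and Proposition 2.4 gives
$$\|y-g(w_t)\|_1\le DM\big(2(1-\beta)+\rho d\big)+o(1).$$
All large steps are therefore accurate, and Proposition 4.2 applies. ∎

## D Missing Proofs in Section 5

### D.1 Proof of Proposition 5.4

Let index $1$ carry $x_1$, and let all other indices carry $x_0$. Write $m_t=\lambda^0_tx_0+\lambda^1_tx_1$, where $\lambda_t^0=\sum_{i\ne1}\lambda_{t,i}$ and $\lambda_t^1=\lambda_{t,1}$. Put $\theta_t=\lambda_t^1/(\lambda_t^0+\lambda_t^1)$. Then $u_t\in J(x_{\theta_t})$.

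**Batches without $x_1$ move the momentum.** By Proposition 2.4, $\lambda_t^0\le2r_0(w_t)$ for large $t$. If $1\notin\mathcal B_t$, then
$$\lambda_t^1=\beta\lambda_{t-1}^1,\qquad \beta\lambda_{t-1}^0=\lambda_t^0-(1-\beta)r_0(w_t)\le\tfrac{1+\beta}2\lambda_t^0 .$$
So, provided $\lambda^0_{t-1}>0$, such a batch multiplies the odds $\lambda^1/\lambda^0$ by at most $\frac{1+\beta}{2}\le e^{-(1-\beta)/2}$.

**Such batches occur in long enough runs.** We choose $k\geq1$ with $k(1-\beta)/2>W$. Let $T$ be the set of times $t$ for which $\mathcal B_{t+1},\dots,\mathcal B_{t+k}$ all omit index $1$.

- With replacement, take any such $k$. By the ergodic theorem, $T$ has density $p=(1-1/M)^k$.
- Without replacement, take $k=\lfloor M/2\rfloor\ge M/3$, which is admissible when $M(1-\beta)>6W$. Each epoch contains a run of $k$ batches omitting index $1$. So $T$ has lower density at least $p=1/M$.

Choose an open interval $I'\supset I$ whose image under the logit map has length at most $k(1-\beta)/2$. For large $t\in T$, the numbers $\theta_t$ and $\theta_{t+k}$ cannot both lie in $I'$. Hence $\{t:\theta_t\notin I'\}$ has lower density at least $p/2$.

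**The resulting errors accumulate.** By (W3), $\langle\psi,u_t\rangle\ge0$ at every step. By compactness and the definition of $I$,
$$\psi_0=\min\{\langle\psi,u\rangle:\ \theta\in[0,1]\setminus I',\ u\in J(x_\theta)\}>0 .$$
Lemma E.2 and $\|w_t\|\le\|w_0\|+\tau_t$ give
$$\liminf_t\Big\langle\psi,\frac{w_t}{\|w_t\|}\Big\rangle\ge\frac{\psi_0p}{2}. \tag{10}$$
The compact set $\{w\in K:\langle\psi,w\rangle\ge\psi_0p/2\}$ does not contain $w^*$. By (W1), $\min_i\langle x_i,w\rangle\le\gamma-\delta$ on this set for some $\delta>0$. This proves (a) and (b).

**The bound for polytopes.** Split $K$ along $\langle x_0-x_1,w\rangle=0$ into two polytopes. On each, $\gamma-\min_i\langle x_i,w\rangle$ is affine, and it is positive at every vertex other than $w^*$. Checking these finitely many vertices gives $c_1>0$ with
$$\gamma-\min_i\langle x_i,w\rangle\ge c_1\langle\psi,w\rangle\qquad(w\in K).$$
Fix $I'$ of logit length $W+1$, so that $\psi_0$ does not depend on $\beta$ or $M$. Take $k=\lceil2(W+1)/(1-\beta)\rceil$. Since $p\ge e^{-2k/M}$, (10) gives the stated $\delta$. ∎

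### D.2 Shadow Boundaries

Let $P$ be a plane and $\pi$ the orthogonal projection onto $P$. The *shadow boundary* of $K$ is
$$\Gamma_P=\{u\in K:\pi u\in\partial(\pi K)\}=\bigcup_{y\in P\setminus\{0\}}J(y),$$
where the boundary is taken within $P$. Call $P$ *sharp* if $\pi$ is injective on $\Gamma_P$. In that case $\pi$ maps $\Gamma_P$ homeomorphically onto the closed curve $\partial(\pi K)$. Almost every plane is sharp, by Theorem E.3.

For a sharp plane, call $u\in\Gamma_P$

- *flat*, if some neighborhood of $u$ in $\Gamma_P$ lies in a plane;
- a *peak*, if some linear functional vanishes at $u$ and is positive at all other nearby points of $\Gamma_P$;
- a *corner*, if $u\in J(y)\cap J(y')$ for linearly independent $y,y'\in P$.

**Lemma D.1.** *Let $P$ be sharp.*

*(a) Every connected set of flat points lies in a single plane.*

*(b) Every neighborhood of a non-flat point contains a peak.*

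*(c) Every peak yields a witness. Its width is zero if the peak is not a corner.*

*Proof.* (a) The projection of any nontrivial arc of $\Gamma_P$ spans $P$. So the plane at a flat point is unique, and it is locally constant.

(b) Extend $(\pi|_{\Gamma_P})^{-1}$ to a positively homogeneous map $\Lambda:P\to\mathbb R^d$. This map is continuous, and $\pi\Lambda$ is the identity. Let $u$ be non-flat, choose a nonzero $a\in P$ orthogonal to $\pi u$, and consider
$$\zeta(s)=\Lambda(\pi u+sa),\qquad |s|\le\epsilon.$$
The normalized curve $\zeta/\|\zeta\|$ parametrizes a neighborhood of $u$ in $\Gamma_P$. Since $u$ is not flat, $\zeta$ is not contained in the chord joining its endpoints.

By Theorem E.5, the convex hull of $\zeta$ has an exposed point other than these endpoints. It must be $\zeta(s^*)$ for some $|s^*|<\epsilon$. Thus an affine function vanishes at $\zeta(s^*)$ and is positive on the rest of the curve. The curve lies in the hyperplane $\langle\pi u,\cdot\rangle=\|\pi u\|_2^2$, which misses the origin, so this function agrees there with a linear functional. Hence $\zeta(s^*)/\|\zeta(s^*)\|$ is a peak, and $\epsilon$ was arbitrary.

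(c) Let $w^*$ be a peak, with functional $\psi$. On the line $L=\{y\in P:\langle y,w^*\rangle=1\}$ we have $h\ge1$. Equality holds exactly on
$$S=\{y\in L:w^*\in J(y)\}.$$
This is a nonempty compact segment, and it is a point if $w^*$ is not a corner. Extend $S$ slightly at both ends within $L$ to get $[x_0,x_1]$. The points $x_0,x_1$ span $P$.

The vector $w^*$ has margin $1$. Suppose that $w\in K$ satisfies $\langle x_0,w\rangle\ge1$ and $\langle x_1,w\rangle\ge1$. Any $y\in S$ is a strict convex combination of $x_0,x_1$ and has $\langle y,w\rangle\le1$. So both inequalities are equalities, and $\pi w=\pi w^*$. Sharpness gives $w=w^*$. This proves (W1). Condition (W2) and the claim about the width hold by construction.

The set $U=\{w^*\}\cup\{u\in\Gamma_P:\langle\psi,u\rangle>0\}$ is open in $\Gamma_P$, because $w^*$ is a peak. Let $y\in S$ and $u\in J(y)\setminus\{w^*\}$. The segment $[w^*,u]$ lies in $\Gamma_P$, and $\psi$ is positive on it just beyond $w^*$. By linearity, $\langle\psi,u\rangle>0$. Thus $J(y)\subseteq U$ for all $y\in S$. Since $J$ has a closed graph and $\Gamma_P$ is compact, the inclusion persists for $y\in L$ close to $S$. This gives (W3) when the extension is small enough. ∎

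**Lemma D.2.** *Let $d\ge3$. If $\Gamma_P$ lies in a plane for almost every $P$, then $K$ is an ellipsoid.*

*Proof.* Suppose that $\Gamma_P$ lies in the plane $E$. For $y\in P\setminus\{0\}$, $z\in E^\perp$ and $u\in J(y)$,
$$h(y+z)\ge\langle y+z,u\rangle=h(y).$$
Hence $\mathbb R^d=P\oplus E^\perp$, and the projection onto $P$ along $E^\perp$ has norm one with respect to $h$. Such planes $P$ are dense. Taking limits of the projections shows that every plane is the range of a norm-one projection. By Theorem E.4, $h$ is Euclidean, and so is its dual. ∎

### D.3 Proof of Proposition 5.5

**Part (a).** By Lemma D.2 and Theorem E.3, some sharp plane has a non-planar shadow boundary. Parts (a), (b) and (c) of Lemma D.1 then give, in turn, a non-flat point, a peak and a witness.

**Part (b).** Suppose that the norm is regular, that $K$ is not a polytope, and that no witness has width zero. We show that $K$ is an ellipsoid.

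**Step 1: typical shadow boundaries bend only at vertices.** Call a plane *generic* if it is sharp and all its corners belong to $\mathcal V$. We claim that almost every plane is generic.

Let $y,a$ be independent standard Gaussian vectors, and let $P=\operatorname{span}(y,a)$. By regularity, almost surely either $J(y)\subseteq\mathcal V$, or $h$ is $C^2$ near $y$ with $a^\top\nabla^2h(y)a>0$. In the second case, $h|_P$ is not linear near $y$. The plane $P$ is uniformly distributed, and given $P$, the vector $y$ has an almost everywhere positive density on $P$. So for almost every $P$ and almost every $y\in P$, either $J(y)\subseteq\mathcal V$ or $h|_P$ is not linear near $y$.

If $u$ is a corner for such a plane, then $u\in J(y)$ and $h(y)=\langle y,u\rangle$ throughout an open sector of $P$. Hence $u\in\mathcal V$, which proves the claim.

By Lemma D.1(c) and our hypothesis, every peak is a corner. For generic $P$, the peaks therefore lie in the finite set $\mathcal V$. By Lemma D.1(b),
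$$\text{every point of }\Gamma_P\setminus\mathcal V\text{ is flat.} \tag{11}$$

**Step 2: a base point.** Since $K\ne\operatorname{conv}\mathcal V$, the open set
$$\{y\ne0:\ h(y)>\langle y,v\rangle\text{ for all }v\in\mathcal V\}$$
is nonempty. By regularity and Fubini's theorem, it contains a point $y_0$ such that:

- $h$ is $C^2$ near $y_0$, and $H=\nabla^2h(y_0)\ne0$;
- $P_a=\operatorname{span}(y_0,a)$ is generic for almost every $a$.

Let $u_0=\nabla h(y_0)$. Then $u_0\notin\mathcal V$, and homogeneity gives $Hy_0=0$. Let $\mathcal A$ be the full-measure set of vectors $a$ for which $Ha\ne0$ and $P_a$ is generic.

For $a\in\mathcal A$, let $\Gamma^a$ be the connected component of $u_0$ in $\Gamma_{P_a}\setminus\mathcal V$. It is either the whole curve or an open arc with endpoints in $\mathcal V$. By (11) and Lemma D.1(a), its closure lies in a plane. That plane contains $\nabla h(y_0+sa)=u_0+sHa+o(s)$ for all small $s$, so it contains $u_0$ and $Ha$. These two vectors are independent, because $\langle y_0,Ha\rangle=0<\langle y_0,u_0\rangle$. Therefore
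$$\overline{\Gamma^a}\subseteq E_a:=\operatorname{span}(u_0,Ha). \tag{12}$$

**Step 3: $H$ cannot have rank one.** If it does, then $E_a=E$ does not depend on $a$. Since $d\ge3$, there is a nonzero $z\perp E$. For all real $s$ and all $v\in\mathcal V\cap E$,
$$\langle y_0+sz,\,u_0-v\rangle=\langle y_0,\,u_0-v\rangle>0.$$
Fix $s_1>0$. For $a\in\mathcal A$ close enough to $z$, we still have $\langle y_0+sa,u_0-v\rangle>0$ for all $s\in[0,s_1]$ and all $v\in\mathcal V\cap E$.

Thus the connected set $\bigcup_{0\le s\le s_1}J(y_0+sa)\subseteq\Gamma_{P_a}$ avoids $\mathcal V\cap E$. By (12), it avoids the endpoints of $\Gamma^a$. It contains $u_0$, so it lies in $\Gamma^a\subseteq E$.

Letting $a\to z$ within $\mathcal A$ produces a point $u\in J(y_0+s_1z)\cap E$. Hence
$$h(y_0+s_1z)=\langle y_0,u\rangle\le h(y_0).$$
This is impossible for large $s_1$, because $h$ is a norm.

**Step 4: there are no vertices.** We now know that $\operatorname{rank}H\ge2$. Let $v\in\mathcal V$. Since $\mathcal V=-\mathcal V$ and $\|v\|=\|u_0\|=1$, the vectors $v$ and $u_0$ are independent. If $v\in E_a$, then $Ha$ lies in the line $\operatorname{span}(u_0,v)\cap y_0^\perp$. This confines $a$ to a proper subspace.

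So for almost every $a$, the plane $E_a$ contains no vertex. By (12), $\Gamma^a$ then has no endpoints, which means that $\Gamma_{P_a}\cap\mathcal V=\emptyset$. But a vertex $v$ would satisfy $v\in J(a)\subseteq\Gamma_{P_a}$ for all $a$ in a set of positive measure. Hence $\mathcal V=\emptyset$.

By (11) and Lemma D.1(a), almost every shadow boundary is planar. Lemma D.2 shows that $K$ is an ellipsoid. ∎

## E Technical Lemmas

### E.1 Learning Rates

**Lemma E.1.** *For $\beta\in[0,1)$ and $c>0$, $\ \sum_{k=0}^t\beta^k\big(e^{c(\tau_t-\tau_{t-k})}-1\big)\to0$ as $t\to\infty$.*

*Proof.* For fixed $k$, the $k$-th term tends to zero. Choose $\epsilon>0$ with $\beta e^{c\epsilon}<1$, and let $C=\sum_s\max\{\eta_s-\epsilon,0\}<\infty$. Then $\tau_t-\tau_{t-k}\le C+\epsilon k$, so dominated convergence applies. ∎

**Lemma E.2.** *For any set $S$ of times, all limit points of $\tau_t(S)/\tau_t$ lie between the lower and upper densities of $S$.*

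*Proof.* Summation by parts gives
$$\tau_t(S)=\eta_{t-1}|S\cap[t]|+\sum_{n=1}^{t-1}(\eta_{n-1}-\eta_n)\,|S\cap[n]| .$$
The coefficients are nonnegative and sum to $\eta_0$. So if $|S\cap[n]|\ge pn-C$ for all $n$, then $\tau_t(S)\ge p\tau_t-C\eta_0$. This proves the lower bound. For the upper bound, apply it to the complement of $S$. ∎

### E.2 Convex Geometry

We use the following standard properties of $J$. It has a closed graph and nonempty compact convex values, so the union of its values over a segment is connected. Wherever $h$ is differentiable, $J(y)=\{\nabla h(y)\}$.

**Theorem E.3** (Ewald et al., 1970; Zalgaller, 1972; see Schneider, 2014, Section 2.3). *Let $K\subset\mathbb R^d$ be a convex body, with $d\ge3$. For almost every plane $P$, with respect to the rotation-invariant measure, each relative boundary point of the orthogonal projection of $K$ onto $P$ has exactly one preimage in $K$.*

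**Theorem E.4** (Kakutani, 1939). *Suppose that every two-dimensional subspace of a real normed space of dimension at least three is the range of a linear projection of norm one. Then the norm comes from an inner product.*

**Theorem E.5** (Straszewicz; see Schneider, 2014, Section 1.4). *Every compact convex subset of $\mathbb R^d$ is the closed convex hull of its exposed points.*
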